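# Polynomial-time decoding at a near-optimal logical error rate for 2D topological codes with weak correlated noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the logical error rate of maximum likelihood decoding can be approached in polynomial time, even when that rate is exponentially small. We consider the toric code, and codes locally equivalent to copies of it, on a torus of $n$ sites. The Pauli noise is known, strictly positive and of finite range, and it must satisfy a spatial mixing condition. We prove this condition for all sufficiently weak noise, including depolarising noise on the toric code at any fixed rate below $1\%$. Under these assumptions we give a randomised decoder which runs in time $(n/\varepsilon)^{O(1)}$ and fails at most $1+\varepsilon$ times as often as the optimal decoder. For a toric code memory with weak circuit-based noise, we obtain the same guarantee in quasi-polynomial time. The proof maps decoding to a dilute statistical mechanical model, and shows that its excitations remain thin even after conditioning on a logical failure.

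---

The best decoder for a quantum code returns the most probable logical class given the syndrome. Its failure probability, $P_{\rm ML}$, determines how large a code must be to reach a target logical error rate. The statistical mechanical mapping of Dennis, Kitaev, Landahl and Preskill [1] expresses the class probabilities as partition functions. Chubb and Flammia [2] extended this mapping to correlated noise, and used it to generalise the tensor network decoder of Bravyi, Suchara and Vargo [3]. They left open the problem of proving that such a decoder approximates maximum likelihood (ML) decoding.

The approximation needs to be multiplicative. At low noise $P_{\rm ML}$ is exponentially small in the code distance, so any decoder with a threshold has a small additive error. Such a decoder may still fail exponentially more often than necessary. To match $P_{\rm ML}$, a decoder must act almost optimally on the rare syndromes for which two classes compete.

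For independent bit flips on the surface code, exact ML decoding is efficient [3]. When every fault flips at most two checks, the worm decoder has a running time bound in terms of a defect susceptibility [4]. Depolarising noise, the colour code and circuit-based noise are not of this form. Tensor network and cluster methods have been developed for these settings [5–7], but the worst case is hard. Minimum-weight decoding is NP-hard [8, 9], and ML decoding of the surface code with site-dependent noise is #P-hard [10].

The closest rigorous results are the approximation schemes of Gu, Wang and Kubica [11] and of Walters [12], which find a correction whose *weight* is within a factor $1+\varepsilon$ of the minimum. That guarantee does not control the logical error rate. It ignores degeneracy, and at constant noise the permitted excess weight is much larger than the code distance. We know of no earlier polynomial-time decoder proved to fail with probability $O(P_{\rm ML})$ on the toric code at a constant depolarising rate.

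### Summary of main results

Theorem 1 gives a decoder with failure probability at most $(1+\varepsilon)P_{\rm ML}$. It applies to codes with mobile point charges on a torus, under strictly positive local noise, whenever the model has a finite correlation length in the sense of Definition 2. The running time is polynomial in two dimensions and quasi-polynomial in three, where the third dimension is time. Theorem 2 verifies the correlation length hypothesis for weak noise.

The proof has three steps. First, we sum out the typical errors, leaving a non-negative tensor network in which almost every bond takes a known blank value. Second, we show that dense collections of non-blank bonds are unlikely *relative to* $P_{\rm ML}$. Third, we contract the network over only those configurations which can be recursively sliced along almost blank cuts.

Several ingredients are borrowed. Local sampling from spatial mixing follows ideas in Refs. [13, 14], and our marking rule adapts Beck's approach to the local lemma [15]. The slicing arguments are adaptations of those of Arora [16] and Mitchell [17], and geometric approximation schemes were brought to decoding in Refs. [11, 12]. We use the counting algorithm of Meel and de Colnet [18] as a subroutine.

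Section I defines the models and states the theorems. Sections II–IV carry out the three steps, and Section V concludes. Appendix A treats weak noise.

## I. Preliminaries

The lattice is $(\mathbb Z/L)^2$ when $D=2$, and $(\mathbb Z/L)^2\times\{1,\dots,\tau\}$ with $\tau\ge L$ when $D=3$. It has $n$ sites. Distances use the maximum norm, and each site owns the edges leaving it in the positive directions.

Fix a non-trivial finite abelian group $A$ of charges. A *flow* $f$ assigns an element of $A$ to each edge, and has divergence $\partial f$. Its *class* $c\in A^2$ records the total flow across the seam between coordinates $L$ and $1$, in each periodic direction.

**Definition 1** (Local charge model). An error is a triple $y=(f,t,g)$, where $f$ is a flow and $t,g$ assign values in fixed finite sets to the sites. Its distribution is
$$\Pr(y)\propto\prod_v\phi_v(y),\qquad 0<\kappa\le\phi_v\le1,$$
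where $\phi_v$ depends only on sites within distance $r_0\geq1$ of $v$. A decoder receives the syndrome $s=(\partial f,t)$ and must output the class of $f$.

Thus $t$ holds any checks which carry no charge, and $g$ holds unobserved variables. Translation invariance of the noise is not required. The decoder is given the factors, as rationals with $O(\log n)$ bits. The optimal failure probability is
$$P_{\rm ML}=\sum_s\Big[\Pr(s)-\max_c\Pr(s,c)\Big]\ \ge\ e^{-O(L)}.\tag{1}$$
The lower bound holds because adding a straight non-contractible loop changes the class and alters only $O(L)$ factors.

### A. Examples

*Toric code.* Take $A=\mathbb Z_2^2$ and shift the dual lattice onto the primal one. Definition 1 then includes every factored Pauli distribution of Ref. [2] with bounded range and uniformly positive factors.

*Other 2D codes.* Suppose that a constant-depth local Clifford circuit maps a code to copies of the toric code and ancillae. Then $t$ records the ancilla syndromes, and $g$ the part of the error which acts trivially on the ancillae. This covers the colour code, and all translation-invariant 2D topological stabiliser codes on qudits of prime dimension, on tori compatible with the circuit [19, 20].

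*Circuit-based noise.* Consider a toric code memory with an ideal initial state, repeated local Clifford syndrome extraction, and an ideal last round. Let faults at different locations be independent with full support, and include measurement errors and data errors before each round. These last two kinds of fault supply an independent variable on every edge. Every other fault is equivalent to a local flow. We take $f$ to be the total flow and $g$ to be the list of the other faults.

### B. Correlation length

For a box $B$, write $B^r$ for its $r$-neighbourhood. Subscripts denote restrictions.

**Definition 2** (Finite correlation length). A model has correlation length at most $\xi\ge1$ if the following hold for every box $B$ and every $r$, with $\theta=\xi|B|e^{-r/\xi}$.

(i) If $\theta<1$, and $y_{\rm out}$ is the error outside $B^r$, then
$$1-\theta\le\frac{\Pr(y_B,y_{\rm out})}{\Pr(y_B)\Pr(y_{\rm out})}\le\frac1{1-\theta}.$$

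(ii) For every set of sites $U$,
$$\mathbb E\,\big\|\Pr(y_B\mid s,y_U)-\Pr(y_B\mid s_{B^r},y_{U\cap B^r})\big\|_{\rm TV}\le\theta .$$

Condition (i) concerns only the noise, and holds automatically for independent local faults. Condition (ii) is spatial mixing of the statistical mechanical model on the Nishimori line. It is required only on average over the disorder.

**Theorem 1** (Near-optimal decoding). *Fix the alphabets and the constants $r_0,\kappa,\xi$. For every local charge model with correlation length at most $\xi$, and every $0<\varepsilon\le\frac12$, there is a randomised decoder with*
$$\Pr(\text{failure})\le(1+\varepsilon)P_{\rm ML}.$$
*Given the factors and the syndrome, it runs in time $(n/\varepsilon)^{O(1)}$ if $D=2$, and $\exp O(\log^6(n/\varepsilon))$ if $D=3$.*

**Theorem 2** (Weak noise). *In each example of Section I A there is a constant $p_0>0$, depending only on the local geometry of the code and noise, with the following property. If each physical fault has probability at most $p<p_0$ conditional on all the others, then the correlation length is bounded independently of the lattice size. For the 2D toric code, with each noise factor supported on the qubits of one check, we may take $p_0=1\%$.*

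In particular, Theorem 1 applies to the toric code under depolarising noise at any fixed rate $0<p<1\%$.

## II. A dilute statistical mechanical model

Set
$$R=\lceil C_1\log(n/\varepsilon)\rceil,\qquad \Lambda=e^{R^{D-1}},$$
where $C_1$ is a large constant. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are independent of $C_1$ once it is large enough, so $e^{-\Omega(R)}$ absorbs fixed powers of $n$. We write $\approx$ and $\lesssim$ for relations which hold up to a factor $1\pm e^{-\Omega(R)}$.

If $L=O(R)$, exact contraction takes time $\Lambda^{O(1)}$ and proves Theorem 1. We therefore assume that $L/R$ exceeds a large constant.

### A. Coarse-graining

Partition the coordinates into intervals with lengths between $R$ and $2R$, identically in the two periodic directions and with the seams between intervals. The resulting *blocks* form a grid $\mathbb G$, whose edges we call *links*. The *flux* on a link is the total flow across it. Fluxes determine the class, and they obey the *Gauss law*: the net flux out of a block equals its total charge. From now on, *local* means within a bounded distance in $\mathbb G$.

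The *skin* of a block $b$ consists of its sites within distance $r_0$ of another block. The remainder is its *core*. Let $X_b$ be the values of $(f,g)$ on the skin, which has $\Lambda^{O(1)}$ possibilities. Then
$$\Pr(s,X)\propto\prod_b\psi_b(X),$$
where $\psi_b$ sums $\prod_{v\in b}\phi_v$ over the core variables, subject to the syndrome on $b$. It is a local function of $(s,X)$, computable in time $\Lambda^{O(1)}$. Put $m_b=\max_X\psi_b(X)$.

**Lemma 1** (Finite energy).

(a) *Every non-zero value of $\psi_b$ is at least $m_b\Lambda^{-O(1)}$.*

(b) *Suppose that $\psi_b(X)>0$ for all $b$ outside a set $Y$. Let $z$ obey the Gauss law, and agree with the flux of $X$ on every link with an endpoint outside $Y$. Then $X$ can be changed on $Y$ so that its flux is $z$ and every $\psi_b$ is positive.*

*Proof.* For (a), take valid completions in $b$ of two assignments $X$ and $X'$. The difference of their flows has no divergence in $b$. The faces of the core adjacent to the skin form a connected set. We can therefore reroute the part of this difference inside the core along those faces, without changing its divergence. Adding the rerouted flow is a bijection from completions of $X$ to completions of $X'$, and it changes $O(R^{D-1})$ factors.

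For (b), adjust one lattice edge across each link inside $Y$ to obtain the flux $z$. Each block of $Y$ now has the correct net flux, so the prescribed divergence can be restored along a spanning tree of that block. ∎

### B. Seeds

Colour the blocks with $O(1)$ colours so that touching blocks differ, and order them by colour. Apply condition (ii) with $B=b$, $r=R$, and $U$ the union of the earlier skins. It shows that the law of $X_b$, given $s$ and all earlier blocks, is on average close to its law given only the corresponding data in $b^R$.

We approximate this local law by also fixing $y$ outside $b^{2R+1}$ and contracting exactly. Condition (i) bounds the additional error. We then round the probabilities to *positive* multiples of $1/N$, where $N=\Lambda^{O(1)}$ is large enough that the rounding error is at most $e^{-R}$. Call the result $\nu_b$. For impossible conditioning data, choose any distribution of this form.

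Partition $\{1,\dots,N\}$ into parts of sizes $N\nu_b(\cdot)$. An array of *seeds* $u_b\in\{1,\dots,N\}$ then determines an assignment $X(u)$, block by block. Each $X_b(u)$ is a local function of $(s,u)$, since there are boundedly many colours.

Conversely, given the true error, draw each $u_b$ uniformly from the part corresponding to $X_b$. This gives the exact formula
$$\Pr(s,u)=\mathcal N\,N^{-|\mathbb G|}\prod_bF_b(u),\qquad F_b(u)=\frac{\psi_b(X(u))}{\nu_b(X_b(u))},\tag{2}$$
with $\mathcal N$ independent of $s$ and $u$. The functions $F_b$ are local, and their non-zero values are within a factor $\Lambda^{O(1)}$ of $m_b$.

Under the *product law*, $s$ has its true distribution and $u$ is independent and uniform. Coupling the blocks one at a time shows that (2) differs from the product law in total variation by at most
$$O(ne^{-R/\xi})\le\eta^2,\qquad\eta=e^{-R/(4\xi)}.\tag{3}$$

The decoder draws an independent uniform array $u^\circ$ of *reference seeds*. We henceforth regard $u^\circ$ as part of $s$. This rescales $\mathcal N$ and leaves $P_{\rm ML}$ unchanged.

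### C. Summing out the background

Equation (3) says nothing about exponentially rare syndromes. We now use it to construct a representation which is accurate for every syndrome.

Choose a constant $\ell_0$ so that $F_b$ depends only on seeds within distance $\ell_0$ of $b$. Let $H_j$ be the product of the $F_b$ within distance $\ell_0$ of block $j$. It depends only on seeds in the *window* $W_j$ of radius $2\ell_0$. Let $w=(4\ell_0+1)^D$, which bounds the size of a window.

We say that $u$ *passes at $j$* if $H_j(u)$ is positive and lies within a factor $e^{3\eta}$ of its median as $u_j$ varies. If two arrays differ only at $j$ and both pass there, their weights (2) agree to within $e^{6\eta}$. If these weights are positive then the classes also agree, because the fluxes differ by a cycle of bounded diameter.

Under the product law, $u$ fails at $j$ with probability at most $6\eta$. Indeed, by (3), the density $N^{|\mathbb G|}\Pr(u\mid s)$ lies outside $[1-\eta,1+\eta]$ with probability at most $2\eta$. The probability that this happens for at least half the values of $u_j$ is at most $4\eta$. Outside these two events, $u$ passes.

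A *hybrid* is an array which takes each coordinate from either $u$ or $u^\circ$. Let $\mathcal B_j$ be the event that some hybrid fails at $j$. Each hybrid is uniform under the product law, so $\mathcal B_j$ has probability at most $6\cdot2^w\eta$. For a set of blocks $V$, let $\pi_j(V)$ be the probability of $\mathcal B_j$ given $s$ and $u_V$, with the other seeds uniform.

Put $\delta=\eta^{1/(w+2)}$. Call $j$ *spoiled* if $\pi_j(\emptyset)>\delta^{w+1}$, which has probability $O(\delta)$. A block in the window of a spoiled block is *forced*.

Now order the blocks by a second bounded colouring, in which blocks sharing a window have different colours. Process them in that order, and let $V$ be the current set of processed, unmarked blocks. *Mark* the next block $i$ if it is forced, or if
$$\pi_j(V\cup\{i\})>\delta^{\,w-|V\cap W_j|}\quad\text{for some window }W_j\ni i.$$
For unspoiled $j$, this rule maintains $\pi_j(V)\le\delta^{\,w+1-|V\cap W_j|}$. There are three consequences.

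1. Whatever the earlier seeds are, at most a fraction $w\delta$ of the values of an unforced seed cause a mark. This is Markov's inequality.
2. The value $u_i^\circ$ never causes an unforced mark. Choosing it only shrinks the set of hybrids, so it cannot increase any $\pi_j$.
3. If $W_j$ contains no mark, then every hybrid passes at $j$. This is because $\pi_j(W_j)\le\delta$ and $\pi_j(W_j)\in\{0,1\}$.

The *active set* $\mathcal A(u)$ is the smallest set which contains every $j$ with a mark in $W_j$, and is closed under passing to an earlier block that shares a window. Membership of $\mathcal A(u)$ is local, and the marks on $\mathcal A(u)$ are determined by the seeds on it. The *normal form* $\hat u$ equals $u$ on $\mathcal A(u)$ and $u^\circ$ elsewhere. Define the local weights
$$G_b(v)=\begin{cases}F_b(v)/N&\text{if }b\in\mathcal A(v),\\ F_b(v)\,\mathbf 1[v_b=u_b^\circ]&\text{otherwise.}\end{cases}$$

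**Lemma 2** (Normal form). *If $\Pr(s,u)>0$, then $\hat u$ has the same class as $u$, and $\prod_bG_b(\hat u)>0$. For every $s$ and $v$,*
$$\Pr(s,\hat u=v)\approx\mathcal N\prod_bG_b(v).$$

*Proof.* By property 2, $u$ and $\hat u$ have the same marks, so the possible normal forms are exactly the arrays with $\hat v=v$. For any other $v$, both sides vanish.

If $\hat v=v$, its preimages are the arrays which equal $v$ on $\mathcal A(v)$ and have no marks elsewhere. By property 1, their number lies between $1-nw\delta$ and $1$ times $N^{|\mathbb G\setminus\mathcal A(v)|}$. Turn such a preimage into $v$ one seed at a time. By property 3, each step preserves the weight to within $e^{6\eta}$, and preserves the class when the weight is positive. The claim follows from (2). ∎

### D. The tensor network

Choose a constant $\ell$ so that $G_b(v)$, and the fluxes of $X(v)$ at $b$, depend only on seeds within distance $\ell$ of $b$. A *bond value* on a link consists of an element of $A$, called its flux, and a list of seeds for all blocks within distance $\ell$ of either endpoint. Each array $v$ defines a bond configuration $\beta(v)$, using its seeds and the fluxes of $X(v)$. A link is *blank* if it has its value in $\beta(u^\circ)$, and *excited* otherwise.

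Define a tensor $T_b$ on the links at $b$ as follows.

- If the Gauss law fails at $b$, then $T_b=0$.
- If the bonds at $b$ agree with $\beta(v)$ for some $v$ with $G_b(v)>0$, then $T_b=G_b(v)$ and we call $b$ *regular*.
- Otherwise $T_b=m_b\Lambda^{-J}$, where $J$ is a large constant.

Let $\mathrm{wt}(\gamma)=\mathcal N\prod_bT_b(\gamma)$. A configuration $\gamma$ has positive weight exactly when it obeys the Gauss law, and we then call it *admissible*. The bond dimension is $\Lambda^{O(1)}$. The tensors and blank values are local functions of $s$, computable by enumeration in time $\Lambda^{O(1)}$.

We will repeatedly use the following immediate bound.

> **Editing bound.** Admissible configurations which differ on $d$ links have weights within a factor $\Lambda^{O(d)}$. At most $\Lambda^{O(d)}$ configurations differ from a given one on at most $d$ links.

Write $\beta=\beta(\hat u)$ for the configuration generated by the true error. It has the class of that error.

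**Lemma 3** (Accuracy for every syndrome). *For all $s$, $\gamma$ and $c$,*
$$\Pr(s,\beta=\gamma)\lesssim\mathrm{wt}(\gamma),\qquad\sum_{\gamma\text{ of class }c}\mathrm{wt}(\gamma)\lesssim\Pr(s,c).$$

*Proof.* Two links at a regular block agree on every seed they both record, and the links recording a given seed form a connected set. The everywhere regular configurations are therefore the $\beta(v)$ with $\prod_bG_b(v)>0$. Lemma 2 gives the first claim, and shows that these configurations contribute $\approx\Pr(s,c)$ to the sum.

Now let $\gamma$ be admissible, with a non-empty set $Y$ of irregular blocks. Read off a seed $v_i$ from any link at each block $i$. Outside a bounded neighbourhood of $Y$, we have $\gamma=\beta(v)$ and $G_b(v)>0$. Lemma 1(b) changes $X(v)$ near $Y$ into an assignment of positive weight with the fluxes of $\gamma$. Since every $\nu_b$ has full support, this assignment is $X(u')$ for some $u'$ which equals $v$ away from $Y$.

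Let $v'$ be the normal form of $u'$. By Lemma 2, $\beta(v')$ is everywhere regular and has the class of $\gamma$. The normal form is local, and $G_b(v)>0$ implies $\hat v_b=v_b$. Hence $\beta(v')$ differs from $\gamma$ only within a bounded distance of $Y$. Comparing tensors gives
$$\mathrm{wt}(\gamma)\le\Lambda^{(O(1)-J)|Y|}\,\mathrm{wt}(\beta(v')),$$
where the implied constant is independent of $J$. Given $Y$ and $v'$, there are $\Lambda^{O(|Y|)}$ choices of $\gamma$. Summing over $Y$, the relative contribution of these configurations is at most $(1+\Lambda^{O(1)-J})^n-1$. This is $e^{-\Omega(R)}$ for large $J$. ∎

The *data* of a block $b$ are its error variables, its reference seed, and the independent random number used to draw $u_b$. Whether a link of $\beta$ is excited is a local function of the data.

**Lemma 4** (Excitations are rare). *There is a constant $\ell_1$ with the following property. Fix $m$ links, and condition on any data at distance greater than $\ell_1$ from them. All $m$ are excited with probability at most $e^{-\Omega(Rm)}$.*

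*Proof.* If there are no marks, every link is blank. By (3), the bound on spoiled blocks and property 1, a given link is therefore excited with probability at most $\eta^2+O(n\delta)=e^{-\Omega(R)}$. By condition (i), conditioning on data separated from a local event by a layer of blocks at most doubles its probability. Choose $\Omega(m)$ well-separated links and condition on them in turn. ∎

## III. The geometry of logical failure

Let $K=K_0$ if $D=2$, and $K=K_0R^4$ if $D=3$. Here $K_0$ is a large constant on which no implied constant depends. Put $\alpha=1/(D-1)$.

### A. Patching

Consider some links joining two disjoint connected sets of blocks, together with a chosen link $e_0$ between those sets. Take a tree on each side containing the endpoints of all these links. We can make the links blank, and then restore the Gauss law by changing the fluxes on $e_0$ and the two trees. We call this a *patch*.

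A patch changes the flux by cycles which cross one of the links and return through $e_0$. It preserves the class if it lies in a contractible box. It also does so if the trees are translates of each other in adjacent layers, since the cycles are then sums of plaquettes.

Patching at most $j\ge1$ links on a flat cut, or on the surface of a box, of side $O(r)$ changes
$$O(rj^{1-\alpha})\tag{4}$$
links. For $D=2$, use the whole segment or perimeter. For $D=3$, use a grid of spacing about $r/\sqrt j$ on each face, and join every endpoint to this grid.

### B. Failures are thin

A *cube* of radius $r$ is the set of blocks within distance $r$ of a given block. We write $kQ$ for the concentric cube with $k$ times the radius of $Q$.

**Definition 3** (Crowding). An excited link is *crowded* if it lies in a cube of some radius $r\ge1$ which contains at least $Kr/2$ excited links. The number of crowded links of $\gamma$ is $M(\gamma)$.

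A few straight strings of excitations create no crowding, however long they are. The next lemma shows that crowding is unlikely even when two logical classes compete.

**Lemma 5** (Thin failures). *Let $\beta,\beta'$ be conditionally independent copies given $s$, with classes $c,c'$. There is a constant $a>0$ such that, for all sufficiently large $K_0$ and all $m\ge1$,*
$$\Pr\big(M(\beta)\ge m,\ c\ne c'\big)\le e^{-aRm}P_{\rm ML}.$$

*Proof.* **Choosing cubes.** Let $\mu(Q)$ count the links in $Q$ which are excited in either copy. For each crowded link of $\beta$, take a witnessing cube and multiply its radius by a large constant multiple of four. The resulting cube $Q$, of radius $r$, has $\mu(Q)=\Omega(Kr)$. While $\mu(10Q)>10\mu(Q)$, replace $Q$ by $10Q$. This preserves the lower bound and must terminate.

Select cubes $Q_i$ greedily by decreasing radius $r_i$, keeping the $3Q_i$ disjoint. The cubes $10Q_i$ cover every crowded link, so
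$$h:=\sum_i\mu(Q_i)\ge m/10.$$

Suppose first that some $r_i$ is at least a tenth of the circumference of $\mathbb G$. Then one copy has $\Omega(m+KL/R)$ excited links. By Lemma 4 and a union bound, this has probability $e^{-\Omega(Rm+KL)}$. By (1), this is at most $e^{-\Omega(Rm)}P_{\rm ML}$.

Otherwise each $3Q_i$ is contractible. The concentric cubes of radii $2r_i,\dots,3r_i-1$ have disjoint sets of boundary links. One of them, $P_i$, therefore has at most
$$j_i=10\mu(Q_i)/r_i=\Omega(K)$$
boundary links excited in either copy. For a given $h$, there are $n^{O(h)}$ choices of all the cubes and the numbers $\mu(Q_i)$. Fix one such choice.

For a single copy, let $\mathcal L$ be the event that each $P_i$ has at most $j_i$ excited boundary links. Let $\mathcal E$ be the event that the $Q_i$ contain at least $h/2$ excited links in total. Both copies satisfy $\mathcal L$, and at least one satisfies $\mathcal E$. Up to a factor of two, it remains to bound
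$$S=\sum_s\sum_{c\ne c'}\frac{\Pr(s,c,\mathcal L,\mathcal E)\,\Pr(s,c',\mathcal L)}{\Pr(s)}.$$

**Separating inside from outside.** Deform the two seams so that they cross no link inside any $P_i$. By the Gauss law this shifts all classes by the same function of $s$, so it affects neither $S$ nor $P_{\rm ML}$.

Call a configuration *sealed* if the boundary links of each $P_i$ are blank, apart from the flux on one designated link. That flux is fixed by the total charge in $P_i$. The sealed configurations of class $c$ therefore have a total weight which factorises as
$$\mathrm{In}(s)\,\mathrm{Out}_c(o).$$
Here $o$ consists of the total charges of the $P_i$, together with $s$ outside the cubes $\frac32Q_i$.

By (4), patching turns any admissible configuration satisfying $\mathcal L$ into a sealed one of the same class. The number of changed links is $\sum_iO(r_ij_i^{1-\alpha})=O(hK^{-\alpha})$. The editing bound and Lemma 3 now give
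$$\Pr(s,c,\mathcal L)\le\Gamma\,\mathrm{In}(s)\,\mathrm{Out}_c(o),\qquad\Pr(s,c)\ge\tfrac12\,\mathrm{In}(s)\,\mathrm{Out}_c(o),\tag{5}$$
where $\Gamma=\Lambda^{O(hK^{-\alpha})}\le e^{O(Rh/\sqrt{K_0})}$.

Put $q_c(o)=\mathrm{Out}_c(o)/\sum_{c''}\mathrm{Out}_{c''}(o)$, discarding any $o$ with zero denominator, as these contribute nothing to $S$. Then (5) implies $\Pr(s,c',\mathcal L)/\Pr(s)\le2\Gamma q_{c'}(o)$.

**Using the rarity of the inside.** The data outside the cubes $\frac54Q_i$ determine $o$, the event $\mathcal L$ and the shifted class. In particular, they determine the charge in $P_i$ through the flux across its boundary. Conditional on these data, Lemma 4 and a union bound show that $\mathcal E$ has probability at most $e^{-\Omega(Rh)}$. Hence
$$\begin{aligned}
S&\le2\Gamma e^{-\Omega(Rh)}\sum_s\sum_{c\ne c'}\Pr(s,c,\mathcal L)\,q_{c'}(o)\\
&\le2\Gamma^2e^{-\Omega(Rh)}\sum_s\sum_{c\ne c'}\mathrm{In}(s)\min\{\mathrm{Out}_c(o),\mathrm{Out}_{c'}(o)\}\\
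&\le4\Gamma^2e^{-\Omega(Rh)}\sum_s\sum_{c\ne c'}\min\{\Pr(s,c),\Pr(s,c')\}\\
&\le4|A|^4\,\Gamma^2e^{-\Omega(Rh)}P_{\rm ML}.
\end{aligned}$$
For large $K_0$ this is $e^{-\Omega(Rh)}P_{\rm ML}$. Summing over the $n^{O(h)}$ choices, and over $h\ge m/10$, proves the lemma. ∎

## IV. Tensor network decoding

### A. Sliceable configurations

A *region* is a subgraph of $\mathbb G$ which is a product of paths and, in the periodic directions, possibly full cycles. A *cut* consists of all its links between two consecutive layers. Removing a cut leaves one or two regions. A cut is *light* if at most $K$ of its links are excited.

**Definition 4** (Sliceability). A configuration is *sliceable* if $\mathbb G$ can be reduced to single blocks by repeatedly removing light cuts of the remaining regions.

**Lemma 6** (Slicing). *Every admissible $\gamma$ can be made sliceable, preserving admissibility and class, by changing $d(\gamma)$ links, where*
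$$d(\gamma)\le\begin{cases}O(M(\gamma)/K)&\text{if }D=2,\\ O(M(\gamma)\log n/\sqrt K)&\text{if }D=3.\end{cases}$$

*Proof.* Remove light cuts for as long as possible. Consider a remaining region with longest side $r\ge2$. It has $m>K(r-1)\ge Kr/2$ excited links, so all of them are crowded. It suffices to prove the bound for this region with $m$ in place of $M(\gamma)$, changing only its own links. All patches below use translated trees in the two layers adjacent to the cut.

*Three dimensions.* Cut across a longest side of the current region, say of length $r'$. If that side is a path, consider only cuts which leave pieces of length at most $3r'/4$. There are $\Omega(r')$ candidates. If the region currently has $m'$ excited links, some candidate has $j=O(m'/r')$ of them. If $j>K$, patch the cut, which by (4) costs $O(r'\sqrt j)=O(m'/\sqrt K)$ changes. Remove the cut and recurse.

There are $O(\log n)$ levels, and each multiplies the number of excited links by at most $1+O(K^{-1/2})$. That number remains $O(m)$, which gives the bound.

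*Two dimensions.* We avoid the logarithm using Mitchell's charging argument [17]. First open each periodic direction by patching and removing one whole cut. This costs $O(r)=O(m/K)$ changes and leaves a rectangle. Call its $O(m)$ excited links *old*, and put $k=\lfloor(K-1)/2\rfloor$.

Each plaquette of the current rectangle lies on one vertical and one horizontal cut. The *span* of a cut is the interval of plaquettes which have at least $k$ old links of that cut on either side. A rectangle without plaquettes has only light cuts. Otherwise, suppose by symmetry that the vertical spans contain no more plaquettes in total than the horizontal spans.

Then some vertical cut has a span whose length $\sigma$ is at most the number of its plaquettes lying in horizontal spans. Patch all the links of this cut which border its span, at a cost of at most $4\sigma$ changes. Earlier patches have affected this cut only in its top and bottom rows. At most $2k+1\le K$ of its links are now excited, so we remove it and recurse.

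Charge each plaquette of this cut which lies in a horizontal span to the $k$ nearest old links on its left, along its horizontal cut. Afterwards, each charged link has fewer than $k$ old links to its right within its rectangle, so it is never charged again. Horizontal cuts are charged symmetrically, to links of the other orientation. Thus $\sum\sigma=O(m/k)$, as required. ∎

### B. The decoder

Let $Z_c(s)$ be the total weight of the sliceable configurations of class $c$. The decoder estimates these numbers and outputs a class with the largest estimate.

A configuration may have many slicings, so direct dynamic programming would overcount. We instead use the following result. A *DNNF circuit* is a Boolean circuit of AND and OR gates on literals, in which the inputs of every AND gate involve disjoint sets of variables.

**Lemma 7** (Meel and de Colnet [18, Theorem 2]). *A randomised algorithm estimates the number of satisfying assignments of a DNNF circuit to relative error $\varepsilon'$, with probability at least $1-\delta'$, in time polynomial in the circuit size, $1/\varepsilon'$ and $\log(1/\delta')$.*

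Rescale each $T_b$ and round its entries to integers of size $\Lambda^{O(1)}$, with relative error at most $e^{-R}$. Introduce Boolean variables encoding every bond value, and an integer $k_b$ for every block. Up to the rounding and a factor independent of $c$, the quantity $Z_c$ counts the assignments in which $\gamma$ is sliceable of class $c$ and $1\le k_b\le T_b(\gamma)$ for every $b$.

These assignments are recognised by a DNNF circuit. Create a gate for each choice of

- a region;
- values on the removed links incident to it, with at most $K$ excited on each face;
- the contribution of the region's own links to the class.

For a single block, the gate tests $1\le k_b\le T_b$ and requires a zero contribution. For a larger region, it is an OR over cuts, light values on the cut, and compatible contributions of the remaining regions. Each term is the AND of the literals specifying the cut and the gates for those regions. These inputs involve disjoint variables. Every face of a region lies within a single earlier cut, so all the required gates exist.

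The circuit has size $\Lambda^{O(K)}$. Apply Lemma 7 to each class with $\varepsilon'=e^{-R}$. By (1), we can make the total probability of an inaccurate estimate at most $e^{-R}P_{\rm ML}$ with $\log(1/\delta')=O(R+L)$. The running time is $\Lambda^{O(K)}$, which is $e^{O(R)}$ for $D=2$ and $e^{O(R^6)}$ for $D=3$.

### C. Proof of Theorem 1

It remains to bound the failure probability. Lemma 3 gives $Z_c(s)\lesssim\Pr(s,c)$.

For a lower bound, map each admissible configuration to the sliceable one supplied by Lemma 6. By the editing bound, there is a constant $C$ such that
$$\sum_{\gamma\text{ of class }c}\mathrm{wt}(\gamma)\,\Lambda^{-Cd(\gamma)}\le Z_c(s)\sum_{d\ge0}\Lambda^{-d}\approx Z_c(s).$$
For large $K_0$, Lemma 6 gives $\Lambda^{Cd(\gamma)}\le e^{aRM(\gamma)/2}$ in both dimensions. Define
$$\lambda(s,c)=\mathbb E\big[e^{aRM(\beta)/2}-1\,\big|\,s,c\big].$$
Lemma 3 and Jensen's inequality then yield
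$$\frac{\Pr(s,c)}{1+\lambda(s,c)}\ \lesssim\ Z_c(s)\ \lesssim\ \Pr(s,c).\tag{6}$$

Let $c^*$ be an ML class for $s$. Suppose that the estimates are accurate and the decoder outputs $\hat c\ne c^*$. By (6),
$$\Pr(s,c^*)-\Pr(s,\hat c)\le\big(e^{-\Omega(R)}+2\lambda(s,c^*)\big)\sum_{c'\ne c^*}\Pr(s,c').$$
Sum over $s$, use $\Pr(s,c^*)\ge\Pr(s)/|A|^2$, and include the event that an estimate is inaccurate. This gives
$$\Pr(\text{failure})-P_{\rm ML}\le e^{-\Omega(R)}P_{\rm ML}+2|A|^2\,\mathbb E\Big[\big(e^{aRM(\beta)/2}-1\big)\mathbf 1[c\ne c']\Big].$$
By Lemma 5, the expectation is at most $\sum_{m\ge1}e^{-aRm/2}P_{\rm ML}$. The right-hand side is therefore $e^{-\Omega(R)}P_{\rm ML}$, which is at most $\varepsilon P_{\rm ML}$ for large $C_1$. ∎

## V. Conclusions

We have given a multiplicative guarantee for efficient approximate ML decoding of 2D topological codes, under positive local noise with a finite correlation length. This answers the approximation question of Ref. [2] for a new contraction scheme. It gives no guarantee for the usual truncation of matrix product states. The degree of our polynomial is large and depends on the noise parameters, so the decoder is not practical as it stands.

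Several questions remain. We expect Definition 2 to hold throughout the interior of the decodable phase for depolarising noise, but have proved it only at weak noise. Any larger range would immediately extend the reach of Theorem 1. We have not treated planar codes with absorbing boundaries. Finally, it would be interesting to make the running time polynomial for circuit-based noise. Our method is limited there by the surface area of a block of logarithmic size.

## Appendix A: Weak noise

We prove Theorem 2 by van den Berg's disagreement method [21].

In each example, the physical faults $x_i$ have a positive, locally factored distribution, with $x_i=0$ meaning no fault. Each component of $y$ and of $s$ is a function of nearby faults. Join two faults if they occur together in a factor or in one of these components. This graph has bounded degree $\Delta$, and we take $p_0=1/(4\Delta^2)$.

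Let $I$ be the set of faults on which $y_B$ depends. Let $E$ be the set on which $y$ or $s$ outside $B^r$ depends. Then $|I|=O(|B|)$, and every path from $I$ to $E$ has at least $m=\Omega(r)$ interior vertices, unless $r$ is bounded. Bounded $r$ is handled by increasing $\xi$ until $\theta\ge1$.

Take two fault configurations $x,x'$. If no path of disagreements joins $I$ to $E$, exchange them on all the disagreement clusters which meet $I$. This involution swaps their values on $I$ and fixes their values on $E$. It preserves $\Pr(x)\Pr(x')$, and it preserves every component of $y$ or $s$ on which they agree. The reason is that each factor or component involves a clique, whose disagreeing members lie in one cluster.

Suppose that in each configuration, any $k$ specified faults outside $I\cup E$ all occur with probability at most $p^k$. Among the first $m$ interior vertices of a shortest disagreement path, one configuration has at least $m/2$ faults. Such a path therefore exists with probability at most
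$$2|I|\,(2\Delta\sqrt p)^m\le\theta,\tag{7}$$
for a suitable $\xi$.

For condition (i), sample $x$ and $x'$ independently, conditioned on values $(i,e)$ and $(i',e')$ on $(I,E)$. The involution and (7) give
$$(1-\theta)\Pr(i,e)\Pr(i',e')\le\Pr(i',e)\Pr(i,e').$$
Summing over $(i',e')$ gives the upper bound in (i), and summing over $(i',e)$ gives the lower bound. Both pass to the functions $y_B$ and $y_{\rm out}$.

For condition (ii), let $\mathcal F=(s_{B^r},y_{U\cap B^r})$, and sample $x$ and $x'$ independently given $\mathcal F$. Each has the original marginal distribution, so (7) applies. The involution shows that $(\mathcal F,x_E,y_B(x))$ and $(\mathcal F,x_E,y_B(x'))$ differ in total variation by at most $\theta$. Since $(s,y_U)$ is a function of $(\mathcal F,x_E)$ and determines $\mathcal F$, condition (ii) follows.

For the toric code with factors supported on single checks, treat the $X$ and $Z$ parts as separate components. We may then use the graph joining qubits which share a check. This is a square lattice with diagonals. A shortest disagreement path has no chords, so after its first step it has at most five continuations at each vertex. We may thus replace $\Delta$ by $5$ in (7), up to a constant prefactor, which gives $p_0=1/100$. ∎
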